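\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\tsys}{\mathfrak{T}}
\newcommand{\str}{\mathfrak{S}}
\newcommand{\traces}{\mathrm{Tr}}
\newcommand{\pref}{\mathrm{Pref}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\MCf}{\mathrm{MC}_{\mathrm{fin}}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\ow}{\triangleleft}
\newcommand{\X}{\mathop{\mathbf{X}}\nolimits}
\newcommand{\F}{\mathop{\mathbf{F}}\nolimits}
\newcommand{\G}{\mathop{\mathbf{G}}\nolimits}
\renewcommand{\phi}{\varphi}

\title{Gaps in the Complexity of HyperQPTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HyperQPTL is a logic for hyperproperties whose model-checking problem is decidable for finite-state systems, while its satisfiability problem is $\Sigma^2_1$-complete. The lower bound relies on models that are designed to encode arithmetic.

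We show that every finitely branching system either defines arithmetic on an infinite set of positions or satisfies a relativized form of McNaughton's theorem. As a consequence, HyperQPTL model-checking for a finitely branching system is decidable if and only if it is decidable over the finite traces of the system. For every effectively given family of such systems, it is either Turing reducible to truth in first-order arithmetic or equivalent to truth in second-order arithmetic. Furthermore, satisfiability by subsets of the traces of a fixed computable system, finitely branching or not, is in $\Sigma^1_1$, equivalent to truth in second-order arithmetic, or $\Sigma^2_1$-complete. The last case applies exactly when the system has uncountably many traces.
\end{abstract}

\section{Introduction}

Information-flow policies and epistemic specifications constrain the set of all executions of a system, i.e., they are hyperproperties~\cite{CS10}. The logic HyperLTL~\cite{CFKMRS14} expresses such properties by quantifying over traces. HyperQPTL~\cite{Rabe16,CFHH19} also quantifies over propositions, whose truth values are shared by all traces. We study three problems for HyperQPTL, for a possibly infinite transition system~$\tsys$ and a set~$U$ of traces:
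\begin{itemize}
\item Model-checking, $\MC(\tsys)$: Does a given sentence hold in the set of traces of $\tsys$?
\item Finite-trace model-checking, $\MCf(\tsys)$: Does it hold when traces range over the finite traces of $\tsys$ and quantified propositions are true only finitely often?
\item Satisfiability within $U$, $\Sat(U)$: Does it hold in some nonempty subset of $U$?
\end{itemize}

For finite systems, model-checking is decidable~\cite{Rabe16}. For pushdown systems, it is undecidable already for HyperLTL~\cite{PT18}. Regaud and Zimmermann~\cite{RZ24} proved that unrestricted HyperQPTL satisfiability is $\Sigma^2_1$-complete. Their result belongs to a series of works~\cite{FKTZ21,FZ25,RZ26} in which problems for hyperlogics turn out to be far harder than the halting problem. Such lower bounds are typically proved by constructing a set of traces that implements addition and multiplication. This leaves open what happens for systems that were not constructed for this purpose. Which of them make HyperQPTL highly undecidable, and which degrees of undecidability occur?

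These are also questions about classical logic, as HyperQPTL over a set~$T$ of traces amounts to monadic second-order logic (MSO) over $(\nats,<)$ with a predicate for $T$. Many particular functions and relations are known to make MSO undecidable~\cite{Robinson58,ER66,Thomas75,Bes13}. So does every non-regular language with a neutral letter~\cite{BKSZ20} (see also~\cite{ZKL17}), but sets of traces need not have one. For a predicate that is a set of positions, i.e., for a single trace, McNaughton's theorem~\cite{McN66} reduces MSO to weak MSO, which quantifies only over finite sets. For other predicates, e.g., for addition, this fails~\cite{BKSZ20}.

Here, we show that, for finitely branching systems, arithmetic is the only reason for this failure. Call a system \emph{wild} if addition and multiplication are definable, with parameters, on some infinite set of positions, and \emph{tame} otherwise. We prove that quantification over infinite objects can be eliminated over every tame finitely branching system (Section~\ref{sec:tame}). This has the following consequences (Sections~\ref{sec:mc} and~\ref{sec:sat}).
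\begin{itemize}
\item For every finitely branching $\tsys$, $\MC(\tsys)$ is decidable if and only if $\MCf(\tsys)$ is. Likewise, an expansion of $(\nats,<)$ by finitely many relations of any arity has a decidable MSO theory if and only if it has a decidable weak MSO theory.
\item For every effectively given family of finitely branching systems, model-checking is either Turing reducible to truth in first-order arithmetic or equivalent to truth in second-order arithmetic. So, it is never complete for a level $\Sigma^1_n$ or $\Pi^1_n$ with $n\ge1$.
\item Let $U$ be the set of traces of any computable system. If $U$ is uncountable, then $\Sat(U)$ is $\Sigma^2_1$-complete. Otherwise, it is in $\Sigma^1_1$ or equivalent to truth in second-order arithmetic.
\end{itemize}
The gap for model-checking disappears if one drops either finite branching or propositional quantification.

The proof rests on a measure of how many initial segments a language can tell apart for an arbitrarily long time, which we call its memory. If some definable language has unbounded memory, we use its Myhill--Nerode classes as counters. This idea is due to Zetzsche, Kuske, and Lohrey~\cite{ZKL17}, who move words around using rational transductions. No such operation is available here, so we compare classes by testing them in the distant future. If all definable languages have bounded memory, then every quantifier asks for a path in a graph of bounded width, to which McNaughton's theorem applies. The contrast between tameness and the definability of arithmetic is familiar from expansions of the real line (see, e.g.,~\cite{HW18}).

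\section{Preliminaries}

Alphabets are finite and linearly ordered. For a word~$w$, we write $w[i,j)$ for $w(i)\cdots w(j-1)$. If $u$ is finite and not longer than $w$, then $u\ow w$ is obtained from $w$ by overwriting its first $|u|$ letters with $u$. A \emph{language} is a set of finite words. The \emph{residual} of a word~$w$ in a language~$K$ is $w^{-1}K=\{v\mid wv\in K\}$, and $\lim K$ is the set of infinite words with infinitely many prefixes in $K$. It is a $G_\delta$ set in the Cantor topology (see~\cite{Kechris95} for topological notions). The language of finite prefixes of a set~$T$ of infinite words is $\pref(T)$. Two infinite words are in the same \emph{tail class} if they agree at all but finitely many positions. Every tail class is countable.

A trace is an infinite word over $2^\ap$, for a finite set~$\ap$ of propositions. A transition system $\tsys=(V,E,I,\lambda)$ is a countable directed graph in which every vertex has a successor, with a nonempty set~$I$ of initial vertices and a labeling $\lambda\colon V\to2^\ap$. The labels of its infinite paths starting in $I$ form the set $\traces(\tsys)$. The system is \emph{computable} if $V\subseteq\nats$, $E$, $I$, and $\lambda$ are. It is \emph{finitely branching} if $I$ and all successor sets are finite. Then, $\traces(\tsys)$ is closed by K\"onig's lemma. A finitely branching system, or a family $(\tsys_i)_{i\in\nats}$ of them, is \emph{effective} if the labels and the finite lists of initial vertices and of successors can be computed (uniformly in $i$). Then, the prefix languages are (uniformly) decidable.

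We write $\Th_1$ and $\Th_2$ for truth in first- and second-order arithmetic. A set of numbers or of infinite words is in $\Sigma^1_1$ if it is defined by a formula $\exists Y.\,\tau$, where $Y$ ranges over subsets of $\nats$ and $\tau$ has only first-order quantifiers. For example, the set of traces of a computable system is in $\Sigma^1_1$. A set is hyperarithmetical if it and its complement are in $\Sigma^1_1$. The class $\Sigma^2_1$ is defined by formulas $\exists\mathcal Y.\,\tau$, where $\mathcal Y$ ranges over sets of subsets of $\nats$ and $\tau$ has first- and second-order quantifiers. Unless we say ``Turing'', reductions and equivalences are computable many-one reductions and equivalences.

We use the theorems of B\"uchi~\cite{Buchi62} and McNaughton~\cite{McN66}: MSO over $(\nats,<)$, B\"uchi automata, and deterministic Muller automata define the same sets of infinite words, and the translations are effective.

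\section{HyperQPTL}

In this section, we recall HyperQPTL and rephrase it in the notation used in our proofs.

\subsection{Syntax and Semantics}

Formulas are generated by
\begin{align*}
\phi &::= \exists\pi.\,\phi\mid\forall\pi.\,\phi\mid\exists q.\,\phi\mid\forall q.\,\phi\mid\psi, &
\psi &::= p_\pi\mid q\mid\neg\psi\mid\psi\vee\psi\mid\X\psi\mid\F\psi,
\end{align*}
where $\pi$ is a trace variable, $p\in\ap$, and $q$ is a proposition outside $\ap$. Over a nonempty set~$T$ of traces, $\pi$ ranges over $T$ and $q$ over the subsets of $\nats$. At position~$i$, the atom $p_\pi$ holds if $p\in\pi(i)$, and the atom $q$ holds if $i\in q$. The formula $\X\psi$ holds at $i$ if $\psi$ holds at $i+1$, and $\F\psi$ holds at $i$ if $\psi$ holds at some $j\ge i$. We abbreviate $\neg\F\neg$ by $\G$, and write $T\models\phi$ if the sentence~$\phi$ holds at position~$0$. This is the semantics of~\cite{CFHH19}. In~\cite{RZ24}, a quantifier may also overwrite a proposition in $\ap$, which can be avoided by renaming.

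In the \emph{finite-trace semantics}, $\pi$ ranges over the words $u\{e\}^\omega$ with $u\in\pref(T)$, and $q$ ranges over finite sets. Here, $e$ is an additional proposition marking that the trace has ended.

\subsection{HyperQPTL and Monadic Logic}

A \emph{structure}~$\str$ is a finite list of predicates, each of which is a set of infinite words or a language. It is \emph{finitary} if all predicates are languages. Formulas over $\str$ are MSO formulas over $(\nats,<)$ with additional atoms stating that a word belongs to a predicate. Words are represented by tuples of sets of positions, one for each letter. So, all words start at position~$0$. Formulas can take prefixes and apply $\ow$, but concatenation is not available.

A formula is \emph{weak} if it quantifies only over positions, finite sets, and finite words. The (weak) \emph{theory} of $\str$ is the set of (weak) sentences that hold in $\str$. Throughout, \emph{definable} means definable by a formula that may use fixed sets of positions as parameters, while \emph{weakly definable} means definable by a weak formula without parameters. We identify a single predicate with the structure consisting of it.

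\begin{lemma}\label{lem:mso}
There are computable translations in both directions, correct for every nonempty set~$T$ of traces, between HyperQPTL sentences and sentences over the structure~$T$. The same holds for HyperQPTL sentences under the finite-trace semantics and weak sentences over $\pref(T)$.
\end{lemma}

\begin{proof}
Both semantics can be written down directly in (weak) MSO. Conversely, represent sets by propositions and positions by propositions satisfying $\F q\wedge\G(q\to\X\G\neg q)$. Inclusion is $\G(q\to q')$ and the order is $\F(q\wedge\X\F q')$. A word is in $T$, or in $\pref(T)$, if there is a trace, or a finite trace, that agrees with it at every position. No quantifier occurs below a temporal operator, so the result has a prenex form.
\end{proof}

\section{Tame and Wild Structures}\label{sec:tame}

Let $A=\{a_0<a_1<\cdots\}\subseteq\nats$ be infinite. A structure \emph{defines arithmetic on $A$} if the relations
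\[
\{(a_i,a_j,a_{i+j})\mid i,j\in\nats\}\quad\text{and}\quad\{(a_i,a_j,a_{i\cdot j})\mid i,j\in\nats\}
\]
are definable. It is \emph{wild} if it defines arithmetic on some infinite set, and \emph{tame} otherwise. If all predicates of a wild structure are definable in $\str$, then $\str$ is wild, too. A transition system is tame or wild if its set of traces is. We begin with the routine consequences of wildness.

\begin{lemma}\label{lem:wild}
Let $\str$ be wild.
\begin{enumerate}
\item From a sentence~$\sigma$ of second-order arithmetic, one can compute a sentence~$\sigma^*$ that holds in $\str$ if $\sigma$ is true, and fails in every structure of the same signature if $\sigma$ is false.
\item Some formula without parameters defines a set in $\str$ that is not Borel.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix two formulas witnessing wildness. The sentence~$\sigma^*$ asserts that there are parameters and an infinite set~$A$ with two properties. First, the formulas define operations on $A$ that satisfy the recursion equations for addition and multiplication with respect to the least element and the successor function of $(A,<)$. Second, $\sigma$ holds for these operations when its quantifiers range over elements and subsets of $A$. As $(A,<)$ is isomorphic to $(\nats,<)$, the first property forces the operations to be the standard ones.

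For the second claim, let $Z\subseteq2^\nats$ be the set of codes of well-founded trees on $\nats$. It is definable in second-order arithmetic and not Borel~\cite{Kechris95}. So, its homeomorphic copy $\{\{a_i\mid i\in Y\}\mid Y\in Z\}$ is definable and not Borel. Turn the parameters into free variables, and recall that sections of Borel sets are Borel.
\end{proof}

\subsection{Unbounded Memory}

Let $K\subseteq\Gamma^*$. A \emph{register} is a pair $(a,w)$ with $w\in\Gamma^*$ and $a\le|w|$. It partitions $\Gamma^a$ into \emph{cells}: $u$ and $u'$ are in the same cell if
\[
(u\ow w)^{-1}K=(u'\ow w)^{-1}K.
\]
Intuitively, the cell of $u$ is what has to be remembered about the first $a$ letters after reading $u\ow w$. Extending $w$ can merge cells, but never splits one.

We say that $K$ has \emph{memory at most $k$} if for every $a$ there is a $b\ge a$ such that every register $(a,w)$ with $|w|=b$ has at most $k$ cells. For fixed $k$, this is a weak sentence over $K$. If it holds for some $k$, then $K$ has \emph{bounded memory}. This does not bound the total number of residuals, which may depend on the recent letters in an arbitrary way.

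\begin{lemma}\label{lem:memory}
If a language~$K$ with unbounded memory is definable in $\str$, then $\str$ is wild. If, moreover, $\str$ is finitary and $K$ is weakly definable, then $\Th_1$ reduces to the weak theory of $\str$.
\end{lemma}

\begin{proof}
We first find registers whose cells never have to merge. Then, we show that all relations between their cells can be encoded by finite words, which yields arithmetic.

\emph{Stable registers.} Call $(a,w)$ \emph{stable} if $w$ has arbitrarily long extensions~$w'$ such that $(a,w')$ has the same cells as $(a,w)$. This is expressed by a weak formula over $K$. By K\"onig's lemma, a stable register has a \emph{continuation}: an infinite extension~$x$ of $w$ such that all $(a,x[0,m))$ with $m\ge|w|$ have the same cells.

There are stable registers with arbitrarily many cells. Indeed, for every $k$ there is an $a$ such that infinitely many $w$ yield a register $(a,w)$ with more than $k$ cells. These $w$ are closed under prefixes of length at least $a$. So, there is an infinite word~$x$ such that $(a,x[0,m))$ has more than $k$ cells for all $m\ge a$. As $\Gamma^a$ is finite, the partition is eventually constant. From then on, these registers are stable.

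\emph{Naming cells.} A \emph{probe} is a pair $(x,y)$ of finite words of equal length, where $x$ is over $\Gamma$ and $y$ is over $\Gamma$ extended by new letters $\#$, $+$, and $-$. A \emph{test} is an occurrence in $y$ of a factor $\#v{+}$ or $\#v{-}$ with $v\in\Gamma^*$. Let $m$ be the position following its letter~$\#$. A word~$u$ \emph{passes} the test if $|u|\le m$ and
\[
(u\ow x[0,m))\,v\in K\quad\Longleftrightarrow\quad\text{the last letter of the test is }+.
\]
An interval \emph{names} a cell~$C$ via the probe if some $u\in C$ passes all tests that lie within the interval. The \emph{blocks} of a finite set $B=\{b_0<\cdots<b_\ell\}$ are the intervals $[b_j,b_{j+1})$. All of this is expressed by weak formulas over $K$. We claim the following.
\begin{itemize}
\item[$(\ast)$] Let $c_1,\ldots,c_r$ be stable registers and $n\in\nats$. For $1\le i\le r$ and $0\le j<\ell$, let $C_i^j$ be a cell of $c_i$. Then, there are $n\le b_0<\cdots<b_\ell$ and probes $p_1,\ldots,p_r$ such that $[b_j,b_{j+1})$ names $C^j_i$, and no other cell of $c_i$, via $p_i$.
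\end{itemize}
To see this, let $x_i$ be a continuation of $c_i$ and let $b_0\ge n$ exceed the lengths of the words of all $c_i$. Suppose that $b_j$ is defined. For each $i$, we write consecutive tests into $y_i$, starting at $b_j$, one for each cell $C'\neq C_i^j$ of $c_i$. Suppose that the letter~$\#$ of the next test is at position $m-1$. Since $x_i$ is a continuation, all words $u\ow x_i[0,m)$ with $u\in C_i^j$ have one residual~$R$, and all those with $u\in C'$ have one residual $R'\ne R$. Pick $v$ in exactly one of $R$ and $R'$, and end the test with $+$ if and only if $v\in R$. All words in $C^j_i$ pass this test and all words in $C'$ fail it. Then, choose $b_{j+1}>b_j$ beyond all tests written so far and pad every $y_i$ with $\#$. Finally, fill the positions below $b_0$ with $\#$ and let $p_i=(x_i[0,b_\ell),y_i)$. This proves $(\ast)$.

\emph{First-order arithmetic.} Given stable registers $c_1,\ldots,c_r$, any finite set~$B$ and probes $p_1,\ldots,p_r$ \emph{encode} a relation between their cells: it contains $(C_1,\ldots,C_r)$ if some block of $B$ names each $C_i$ via $p_i$. By $(\ast)$, every relation between the cells is encoded. Thus, weak formulas can quantify over all such relations of a fixed arity.

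A \emph{numeral} is a stable register together with an encoding of a set of its cells. Its \emph{value} is the size of this set. Every natural number is the value of a numeral. Consider numerals with sets $S_1,S_2,S_3$ of cells. Then,
\begin{itemize}
\item $|S_1|=|S_2|$ if and only if there is a bijection from $S_1$ to $S_2$,
\item $|S_1|+|S_2|=|S_3|$ if and only if there are injections of $S_1$ and $S_2$ into $S_3$ with complementary ranges, and
\item $|S_1|\cdot|S_2|=|S_3|$ if and only if there is a bijection from $S_1\times S_2$ to $S_3$.
\end{itemize}
These conditions quantify over relations of arity at most three, so they are expressed by weak formulas over $K$. Hence, we have interpreted $(\nats,+,\cdot)$ by weak formulas, which proves the second statement.

\emph{Arithmetic on positions.} We construct sets $A=\{a_0<a_1<\cdots\}$ and $X$ with $|X\cap[a_k,a_{k+1})|=k$. Let $a_0=0$. Given $a_k$, pick a numeral of value~$k$ and apply $(\ast)$ with $r=1$ and $n=a_k$ to a list of its $k$ cells. Add $b_0,\ldots,b_{k-1}$ to $X$ and let $a_{k+1}=b_k+1$.

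Say that a numeral \emph{fits} $a_k$ if there are a finite set~$B$ and a probe such that the relation ``the block of $B$ starting at $b$ names $C$'' is a bijection from $X\cap[a_k,a_{k+1})$ to the numeral's set of cells. This is definable from $K$, $A$, and $X$. Every numeral that fits $a_k$ has value~$k$, and some numeral fits $a_k$ by construction. So, addition and multiplication transfer from numerals to $A$, and $\str$ is wild.
\end{proof}

\subsection{Bounded Memory}

In this subsection, all structures are finitary. A set of infinite words is \emph{simple} if it is a Boolean combination of sets $\lim W$ with weakly definable languages~$W$. A \emph{description} of it consists of the Boolean expression and the weak formulas. In the absence of predicates, the theorems of B\"uchi and McNaughton show that every formula defines a simple set. The difficult step is projection, and bounded memory is sufficient to carry it out.

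\begin{lemma}\label{lem:proj}
Let weak formulas for languages $W_1,\ldots,W_r,W$ over $\Gamma\times\Delta$ be given, and let
\[
S=(\lim W_1\cap\cdots\cap\lim W_r)\setminus\lim W.
\]
One can compute a weak formula for a language~$K$ and, for every $k\ge1$, a description~$D_k$, such that $D_k$ describes the projection of $S$ to $\Gamma^\omega$ in every structure in which $K$ has memory at most $k$.
\end{lemma}

\begin{proof}
We replace the projected component by a set of deadlines. Write words over $\Gamma\times\{0,1\}$ as pairs $(u,s)$ of a word over $\Gamma$ and a set~$s$ of its positions. Let $K$ contain the finite word $(u,s)$ if there is a \emph{witness} $v\in\Delta^{|u|}$ such that $z=(u,v)$ satisfies the following:
\begin{itemize}
\item For all $i<j$ in $s$ and all $1\le h\le r$, we have $z[0,l)\in W_h$ for some $l$ with $i<l\le j$.
\item For all $i\in s$ and all $l$ with $i<l\le|z|$, we have $z[0,l)\notin W$.
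\end{itemize}
Prefixes of a witness are witnesses for the corresponding prefixes of $(u,s)$. In particular, $K$ is prefix-closed, and it contains the empty word.

Assume that $K$ has memory at most $k$. Let $n_0=0$, and let $n_{i+1}$ be the least $b\ge n_i+1$ such that all registers $(n_i+1,w)$ with $|w|=b$ have at most $k$ cells. The set $N=\{n_0,n_1,\ldots\}$ is weakly definable, as a formula can guess a finite initial segment of it. We claim that $x\in\Gamma^\omega$ is in the projection of $S$ if and only if
\begin{equation}\label{eq:marks}
\text{there is an infinite $Y\subseteq N$ such that all finite prefixes of $(x,Y)$ are in $K$.}
\end{equation}
If $(x,y)\in S$, let $Y$ start beyond the last prefix of $(x,y)$ in $W$, and let it be so sparse that a prefix in each $W_h$ ends between any two of its elements. Then, the prefixes of $y$ are witnesses. Conversely, given $Y$, the witnesses for the prefixes of $(x,Y)$ form an infinite finitely branching tree. Every infinite branch~$y$ satisfies $(x,y)\in S$.

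Next, we turn (\ref{eq:marks}) into a path problem. Fix $x$. The vertices on level~$i$ of a graph~$G_x$ are the residuals of those words $(x[0,n_i),s)$ with $s\subseteq\{n_0,\ldots,n_{i-1}\}$ that belong to $K$. The residual of such a word has a $0$-edge to that of $(x[0,n_{i+1}),s)$ and a $1$-edge to that of $(x[0,n_{i+1}),s\cup\{n_i\})$, in each case provided that the longer word is in $K$. The edges do not depend on the choice of $s$, as words with equal residuals keep equal residuals when extended by the same suffix. Level~$0$ consists of a single root. Condition~(\ref{eq:marks}) holds if and only if $G_x$ has a path from the root with infinitely many $1$-edges.

Every level has at most $k$ vertices: the words considered on level $i+1$ all have the form $u\ow w$ with $|u|=n_i+1$ and $w=(x[0,n_{i+1}),\emptyset)$, so the bound follows from the choice of $n_{i+1}$. Number the vertices of each level in the order of the lexicographically least words that yield them. Then, the edges between levels $i$ and $i+1$ form a letter
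\[
\gamma_i(x)\subseteq\{1,\ldots,k\}\times\{0,1\}\times\{1,\ldots,k\}
\]
from a finite alphabet. This letter depends only on $x[0,n_{i+1})$. Each of its possible values is characterized by a weak formula, since equality of residuals and the lexicographic order are weakly definable and $k$ is fixed.

A B\"uchi automaton recognizes the sequences of such letters that contain a path from the root with infinitely many $1$-edges. Let $\mathcal A$ be an equivalent deterministic Muller automaton. For a state~$q$, let $V_q$ contain the words $x[0,n_i)$, for all $x$ and $i$, such that $\mathcal A$ reaches $q$ on $\gamma_0(x)\cdots\gamma_{i-1}(x)$. A weak formula defines $V_q$ by guessing the finite run as a labeling of $n_0,\ldots,n_i$. Now, $x\in\lim V_q$ if and only if $\mathcal A$ visits $q$ infinitely often on $\gamma_0(x)\gamma_1(x)\cdots$. So, the acceptance condition of $\mathcal A$ yields the description~$D_k$.
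\end{proof}

We iterate this construction. The bounds~$k$ are not known in advance, but they can be guessed and then verified by weak sentences.

\begin{lemma}\label{lem:elim}
From a sentence~$\phi$, one can compute a sequence $\phi^0,\phi^1,\ldots$ of weak sentences, each of which implies $\phi$ in every finitary structure. If all weakly definable languages of $\str$ have bounded memory, then $\str\models\phi$ implies $\str\models\phi^j$ for some $j$, and every formula without parameters defines a simple set in $\str$.
\end{lemma}

\begin{proof}
As usual, we may assume that all variables are set variables, and view an assignment as an infinite word. We compute descriptions bottom-up. Atoms that do not mention a predicate define $\omega$-regular sets, which are simple. The atom for a predicate~$L$ defines $L\Box^\omega=\lim(L\Box^+)$ on the relevant components, where $\Box$ denotes a position carrying no letter. Boolean operations are immediate.

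For an existential quantifier, write the description in disjunctive normal form. As $\lim W\cup\lim W'=\lim(W\cup W')$, every disjunct has the form required by Lemma~\ref{lem:proj}. Projection commutes with union. So, for each disjunct, we guess a number~$k$, continue with $D_k$, and record the weak sentence ``$K$ has memory at most $k$'' as a side condition.

Every run of this procedure ends with a description and finitely many side conditions. The description is correct in every structure satisfying the side conditions. If all weakly definable languages of $\str$ have bounded memory, then the guesses can be made so that all side conditions hold in $\str$.

For a sentence~$\phi$, the final description refers to the only infinite word over a one-letter alphabet, and a weak sentence expresses that this word is in the described set. Enumerate all runs, and let $\phi^j$ be the conjunction of this sentence and the side conditions of the $j$-th run.
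\end{proof}

Combining the two subsections yields our dichotomy.

\begin{theorem}\label{thm:dich}
For a finitary structure~$\str$, the following are equivalent:
\begin{enumerate}
\item $\str$ is tame.
\item Every weakly definable language has bounded memory.
\item Every formula without parameters defines a simple set.
\item Every formula without parameters defines a Borel set.
\end{enumerate}
If $\str$ is tame, then its theory is Turing reducible to its weak theory, by an algorithm that does not depend on $\str$. If $\str$ is wild, then $\Th_1$ reduces to its weak theory and $\Th_2$ reduces to its theory.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:memory} shows that 1 implies 2, and Lemma~\ref{lem:elim} shows that 2 implies 3. Simple sets are Borel, and 4 implies 1 by Lemma~\ref{lem:wild}.

If $\str$ is tame, we decide $\phi$ by searching for a $j$ such that $\phi^j$ or $(\neg\phi)^j$ is in the weak theory. If $\str$ is wild, then Lemma~\ref{lem:wild} reduces $\Th_2$ to its theory. Also, 2 fails, so Lemma~\ref{lem:memory} reduces $\Th_1$ to its weak theory.
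\end{proof}

A tuple of numbers can be represented by a finite word with marked positions. So, Theorem~\ref{thm:dich} applies to relations on $\nats$ as well.

\begin{corollary}
Let $R_1,\ldots,R_m$ be relations on $\nats$ of arbitrary arity. The MSO theory of $(\nats,<,R_1,\ldots,R_m)$ is decidable if and only if its weak MSO theory is decidable.
\end{corollary}

\section{HyperQPTL Model-Checking}\label{sec:mc}

In this section, we derive the gap for model-checking, show that its assumptions are needed, and determine the tame systems in two natural classes.

\subsection{Finitely Branching Systems}

\begin{theorem}\label{thm:mc}
Let $\tsys$ be finitely branching.
\begin{enumerate}
\item If $\tsys$ is tame, then $\MC(\tsys)$ and $\MCf(\tsys)$ are Turing equivalent, by algorithms that do not depend on $\tsys$.
\item If $\tsys$ is wild, then $\Th_1$ reduces to $\MCf(\tsys)$ and $\Th_2$ reduces to $\MC(\tsys)$.
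\end{enumerate}
In particular, $\MC(\tsys)$ is decidable if and only if $\MCf(\tsys)$ is decidable.
\end{theorem}

\begin{proof}
The set $T=\traces(\tsys)$ is closed, i.e., $T=\lim\pref(T)$. So, $T$ and the finitary structure $\pref(T)$ are definable from each other by fixed formulas without parameters. Now, apply Lemma~\ref{lem:mso} and Theorem~\ref{thm:dich}. The weak theory always reduces to the theory, as finiteness is expressible in MSO.
\end{proof}

The next result allows the system to be part of the input. It covers a single system as the case of a constant family.

\begin{theorem}\label{thm:gap}
Let $(\tsys_i)_{i\in\nats}$ be an effective family of finitely branching systems. The problem ``given $i$ and a HyperQPTL sentence~$\phi$, does $\traces(\tsys_i)\models\phi$ hold?'' is Turing reducible to $\Th_1$ if all $\tsys_i$ are tame, and equivalent to $\Th_2$ otherwise.
\end{theorem}

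\begin{proof}
The prefix languages are uniformly decidable. Encoding finite words and finite sets by numbers reduces $\MCf(\tsys_i)$ to $\Th_1$, and encoding infinite words by sets reduces $\MC(\tsys_i)$ to $\Th_2$, both uniformly in $i$. Now, apply Theorem~\ref{thm:mc}.
\end{proof}

Both propositional quantification and finite branching are essential here. Every hyperarithmetical set is computable from the unique infinite branch of some computable tree on $\nats$, and such a branch is itself hyperarithmetical~\cite[Chapter~II]{Sacks90}. Applying this to the Turing jump of $\Th_1$, we obtain a tree whose branch~$h$ is not Turing reducible to $\Th_1$. Let $\ap=\{p\}$, write the letters as $0$ and $1$, and let $\alpha=0^{h(0)}10^{h(1)}1\cdots$.

Consider the effective finitely branching system that emits arbitrary bits as long as the completed factors $0^n1$ spell a node of the tree, and only zeros afterwards. Its traces are $\alpha$ and a decidable set of words with finitely many ones. Its Hyper\emph{LTL} model-checking problem computes $\alpha$, using the sentences $\exists\pi.\,\G\F p_\pi\wedge\X^np_\pi$. On the other hand, it reduces to the first-order theory of $(\nats,+,\cdot,\alpha)$, which is hyperarithmetical. So, it is neither Turing reducible to $\Th_1$ nor equivalent to $\Th_2$.

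Now, add all words with finitely many ones as traces, using infinitely many initial vertices. By McNaughton's theorem, HyperQPTL model-checking for the resulting computable system reduces to the acceptance of $\alpha$ by Muller automata. It still computes $\alpha$, so it falls into the gap as well. Its finite-trace version is even decidable, as every finite word is a prefix of a trace.

\subsection{Pushdown Systems and Restartable Systems}

Tame systems need not be finite-state. A system with a single trace is tame, since its definable sets are sections of $\omega$-regular sets. Its model-checking problem is decidable if the trace marks the factorials~\cite{ER66}, and undecidable for some other computable traces~\cite{BL69}. To recognize wild systems, the following criterion is convenient.

\begin{lemma}\label{lem:tails}
Let $(z_u)_{u\in D}$ be a family of infinite words indexed by finite words such that $\{(u,z_u)\mid u\in D\}$ is definable in $\str$. If the family meets infinitely many tail classes, then $\str$ is wild.
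\end{lemma}

\begin{proof}
Make the alphabets of the $u$ and of the $z_u$ disjoint, and let $\#$ be a new letter. The language
\[
K=\{u\#^m\delta\mid u\in D,\ m\ge0,\ \delta=z_u(|u|+m)\}
\]
is definable. Given $k$, pick $u_0,\ldots,u_k$ whose words~$z_{u_i}$ are in different tail classes, and let $a=\max_i|u_i|$. For $b\ge a$ and $i\ne j$, there is an $l\ge b$ with $z_{u_i}(l)\ne z_{u_j}(l)$. Then, $\#^{l-b}z_{u_i}(l)$ is in the residual of $u_i\#^{b-|u_i|}$, but not in that of $u_j\#^{b-|u_j|}$. So, $(a,\#^b)$ has more than $k$ cells for all $b\ge a$, and Lemma~\ref{lem:memory} applies.
\end{proof}

The first case below covers deterministic pushdown systems. The second one covers systems for which some nonempty sequence of observations, e.g., an idle step or a reset, restores the initial behavior.

\begin{theorem}
Let $\tsys$ be finitely branching and effective, and let $L=\pref(\traces(\tsys))$. Assume that $L$ is deterministic context-free, or that $c^{-1}L=L$ for some nonempty word~$c$. If $L$ is regular, then $\tsys$ is tame and $\MC(\tsys)$ is decidable. Otherwise, $\tsys$ is wild and $\MC(\tsys)$ is equivalent to $\Th_2$.
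\end{theorem}

\begin{proof}
If $L$ is regular, then B\"uchi's theorem yields decidability, and tameness by Theorem~\ref{thm:dich}. So, assume that it is not. By Theorem~\ref{thm:gap}, it suffices to prove wildness.

Let $L$ be deterministic context-free. Jan\v{c}ar and \v{S}\'ima~\cite[Theorem~1]{JS21} showed that there are nonempty words $v,x,w,y,z$ and a language~$L'$, which is $L$ or its complement, such that for all $m\ge0$ and $n>0$,
\[
vx^mwy^{n-1}z\notin L'\text{ and }vx^mwy^nz\in L'\quad\Longleftrightarrow\quad m=n.
\]
Let $d_m=|vx^m|$. Given the position~$d_m$ with $m\ge1$, a formula can use this equivalence to identify the position $d_m+m|y|$, and round it up to the next position of the form $d_{m'}$. So, the function $d_m\mapsto d_{f(m)}$ with $f(m)=m+\lceil m|y|/|x|\rceil$ is definable. On the positive integers, $f$ is injective and satisfies $f(m)\ge(1+|y|/|x|)m$, so infinitely many $m$ are not in its range. For these $m$, the sets $\{d_m,d_{f(m)},d_{f(f(m))},\ldots\}$ are infinite, pairwise disjoint, and uniformly definable from $d_m$. Hence, Lemma~\ref{lem:tails} applies to their characteristic words.

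Now, let $c^{-1}L=L$, so that $c^nv$ and $v$ always have the same residual. In the remainder of the proof, we only consider finite words whose length is divisible by $|c|$. Call such a word \emph{minimal} if it is the least one with its residual, comparing first by length and then lexicographically. Prefixes of minimal words are minimal. As $L$ is not regular, there are infinitely many minimal words. So, there is a lexicographically least infinite word~$\alpha$ all of whose prefixes are minimal.

A word~$v$ is minimal if and only if no word $c^{n'}v'$ with the same length and the same residual as $c^nv$ has $n'>n$, or has $n'=n$ and a lexicographically smaller $v'$. Thus, $c^n\alpha$ is uniformly definable from $c^n$. If these words meet infinitely many tail classes, then Lemma~\ref{lem:tails} applies. Otherwise, for every $k$, there are $k+1$ exponents~$n$ for which the words $c^n\alpha$ agree from some position~$a$ on. For all large $b$ divisible by $|c|$, their prefixes of length~$b$ have the residuals of the distinct minimal words $\alpha[0,b-n|c|)$. These residuals are distinct. So, $L$ has unbounded memory and Lemma~\ref{lem:memory} applies.
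\end{proof}

\section{HyperQPTL Satisfiability}\label{sec:sat}

We now classify $\Sat(U)$ for all nonempty sets $U\in\Sigma^1_1$ of traces, and hence for all computable systems. Neither $U$ nor the models have to be closed. First, we show that wild models are easy to find.

\begin{lemma}\label{lem:subset}
Every set of traces that meets infinitely many tail classes has a wild subset.
\end{lemma}

\begin{proof}
Pick a sequence of traces from pairwise different tail classes. By compactness, it has a convergent subsequence. Let $T$ contain the members of this subsequence other than its limit. Then, every trace in $T$ has a prefix~$u$ that no other trace in $T$ has. Let $z_u$ be this trace and apply Lemma~\ref{lem:tails}.
\end{proof}

The lower bound in~\cite{RZ24} lets traces represent sets of numbers, and lets the choice of the model represent the third-order quantifier. We follow the same plan, but cannot prescribe what the traces look like. Instead, we read a set off the branching decisions of a trace.

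\begin{lemma}\label{lem:hard}
If $U$ contains a nonempty perfect set, then $\Sat(U)$ is $\Sigma^2_1$-hard.
\end{lemma}

\begin{proof}
Pick two incomparable prefixes $s_0$ and $s_1$ of traces in the perfect set. Its traces starting with $s_0$ form an uncountable set, which has a wild subset~$T_0$ by Lemma~\ref{lem:subset}. Its traces starting with $s_1$ form a perfect set~$P$.

If $T_0$ defines arithmetic on some set, then it does so on each infinite subset of it, as the increasing enumeration of a set of numbers is arithmetically definable from that set. Hence, we can fix formulas by which $T_0$ defines arithmetic on a set $A=\{a_0<a_1<\cdots\}$ so sparse that every word of length~$a_k$ in $\pref(P)$ has at least two extensions of length $a_{k+1}$ in $\pref(P)$.

For a set~$Q$ of traces and $t\in Q$, let $\beta_Q(t)$ be the set of those $k$ for which $t[0,a_{k+1})$ is not the lexicographically least word of length $a_{k+1}$ in $\pref(Q)$ that extends $t[0,a_k)$. By the choice of $A$ and as $P$ is closed, $\beta_P$ maps $P$ onto $2^\nats$, and the traces with finite $\beta_P(t)$ are dense in $P$. For $Y\subseteq\nats$, let $\widehat Y=\{2n\mid n\in Y\}\cup\{2n+1\mid n\in\nats\}$. This set is infinite and determines $Y$.

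Given a sentence $\exists\mathcal Y.\,\tau$, where $\tau$ has only first- and second-order quantifiers, we construct a sentence~$\phi$ over a set~$T$ of traces. It is the sentence $\tau^*$ from Lemma~\ref{lem:wild} with two changes. First, the formulas defining arithmetic refer to the traces of $T$ that start with $s_0$. Second, an atom $Y\in\mathcal Y$ is replaced by
\begin{equation}\label{eq:member}
\text{there is a $t\in Q$ with $\beta_Q(t)=\widehat Y$,}
\end{equation}
where $Q$ is the set of traces of $T$ that start with $s_1$. Here, $\beta_Q$ refers to the set~$A$ quantified in $\tau^*$, and $k$ is identified with $a_k$.

If some $T$ satisfies $\phi$, then the sets~$Y$ satisfying (\ref{eq:member}) form a witness for $\exists\mathcal Y.\,\tau$. Conversely, given a witness~$\mathcal Y$, let
\[
Q=\{t\in P\mid\beta_P(t)\text{ is finite or equal to $\widehat Y$ for some }Y\in\mathcal Y\}.
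\]
By density, $\pref(Q)=\pref(P)$, so $\beta_Q$ agrees with $\beta_P$ on $Q$. Thus, (\ref{eq:member}) holds exactly for the $Y\in\mathcal Y$, and $T_0\cup Q\subseteq U$ satisfies $\phi$. Finally, Lemma~\ref{lem:mso} turns $\phi$ into a HyperQPTL sentence.
\end{proof}

At the other end, the results of Section~\ref{sec:tame} remove all quantifiers over infinite objects except for the choice of the model.

\begin{lemma}\label{lem:easy}
If $U\in\Sigma^1_1$ is nonempty and has no wild subset, then $\Sat(U)\in\Sigma^1_1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:subset}, $U$ meets finitely many tail classes, say $m$. A \emph{code} consists of traces $\alpha_1,\ldots,\alpha_m$ and languages $L_1,\ldots,L_m$. It represents the set
\[
T=\{u\ow\alpha_i\mid 1\le i\le m,\ u\in L_i\}.
\]
We view a code as the finitary structure with predicates $\pref(\{\alpha_i\})$ and $L_i$, in which $T$ is defined by a fixed formula. So, from a HyperQPTL sentence~$\phi$, we can compute a sentence~$\theta$ that holds in a code representing a nonempty $T$ if and only if $T\models\phi$.

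Every $T\subseteq U$ has a tame code. Indeed, let the $\alpha_i$ represent the tail classes that meet $U$, and let $L_i=\{u\mid u\ow\alpha_i\in T\}$. All predicates of this code are definable in the tame structure~$T$, using the $\alpha_i$ as parameters.

By Theorem~\ref{thm:dich} and Lemma~\ref{lem:elim}, we have $\phi\in\Sat(U)$ if and only if there are a number~$j$ and a code that represents a nonempty subset of $U$ and satisfies the weak sentence~$\theta^j$. A code can be given by one set of numbers. Representing a subset of $U$ is a $\Sigma^1_1$ condition, as $\Sigma^1_1$ is closed under number quantifiers. The truth of a weak sentence in a code is an instance of first-order truth relative to a set, which is also a $\Sigma^1_1$ condition.
\end{proof}

\begin{theorem}
Let $U\in\Sigma^1_1$ be a nonempty set of traces.
\begin{enumerate}
\item If $U$ is uncountable, then $\Sat(U)$ is $\Sigma^2_1$-complete.
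\item If $U$ is countable and has a wild subset, then $\Sat(U)$ is equivalent to $\Th_2$.
\item Otherwise, $\Sat(U)$ is in $\Sigma^1_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every uncountable $\Sigma^1_1$ set contains a nonempty perfect set~\cite{Kechris95}, so Lemma~\ref{lem:hard} yields the first lower bound. The upper bound is that of~\cite{RZ24}, whose $\Sigma^2_1$ formula quantifies the model~$T$ existentially. We only add the second-order condition $T\subseteq U$.

In the second case, a model is countable and can be encoded by one set of numbers. So, $\phi\in\Sat(U)$ is expressed by a sentence of second-order arithmetic that is computable from $\phi$. Conversely, apply Lemma~\ref{lem:wild} to a wild subset of $U$. Then, $\sigma$ is true if and only if some nonempty subset of $U$ satisfies $\sigma^*$.

The third case is Lemma~\ref{lem:easy}.
\end{proof}

All three cases occur already for finite systems over the letters $0$ and $1$. The set of all traces is uncountable. The set of traces with at most two ones falls under the second case: the traces with ones exactly at $n$ and $2n$, for $n\ge1$, define doubling, and Lemma~\ref{lem:tails} applies to the orbits of the odd numbers. For the set of traces with at most one occurrence of $1$, a model is given by a set of positions and one bit. So, all models are tame, and satisfiability is decidable by B\"uchi's theorem.

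\section{Conclusion}

Over a finitely branching system, HyperQPTL either reduces to its finite-trace version or defines arithmetic. For effective families of such systems, model-checking therefore skips every level $\Sigma^1_n$ and $\Pi^1_n$ with $n\ge1$. For satisfiability within a computable system, $\Sigma^2_1$-completeness is caused by uncountability alone, and the only other possibility outside $\Sigma^1_1$ is equivalence to truth in second-order arithmetic.

The bounds in the wild cases are exact. We do not know whether the upper bounds in the tame cases, $\Th_1$ for model-checking and $\Sigma^1_1$ for satisfiability, are attained. If they are not, then the gaps are wider than shown here.

\end{document}
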